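# Sharp Convergence Rates for Direct Transcription with Random Quadrature and Pointwise Recovery, for Bounded Lipschitz Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuenhofen's convergence theorem for penalty-barrier direct transcription requires exact integrals. It yields convergence only if a certain minimizer is approximated fast enough by finite elements. We remove both requirements by drawing the quadrature nodes at random and appending a pointwise recovery step.

The data are bounded, Lipschitz in the unknowns, and merely measurable in time. Of the minimizer we use only a known bound on its $H^1\times L^2$ norm. With $2n$ nodes and globally solved finite-dimensional subproblems, the expected optimality gap is $\mathcal O(n^{-2/3}\omega^{-1/3})$ and the expected feasibility residual is $\mathcal O(\omega)$, for any chosen $\omega\in[n^{-4/5},n^{-1/2}]$. This whole trade-off is optimal, up to constants, among causal sampling methods whose outputs are bounded in mean square.

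## Contents

1. Introduction
2. Reformulation
3. Finite Element Method
4. Lower Bounds
5. Conclusions

# 1 Introduction

## 1.1 Problem Statement

We study the problem of [1], with time scaled so that $\Omega=(0,1)$. The unknown is
$$x=(y,z)\in\mathcal X:=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}.$$
Given points $t^{(1)},\dots,t^{(M)}\in\overline\Omega$, a scalar function $f$ and vector functions $c,b$, the problem reads
$$
\left\{\begin{aligned}
\min_{x\in\mathcal X}\quad &F(x):=\int_\Omega f(\dot y(t),y(t),z(t),t)\,dt\\
\text{subject to}\quad &b\big(y(t^{(1)}),\dots,y(t^{(M)})\big)=0,\\
&c(\dot y(t),y(t),z(t),t)=0,\quad z(t)\ge0\quad\text{for a.e. }t\in\Omega.
\end{aligned}\right\}\tag{OCP}
$$

## 1.2 Assumptions

We write $|\cdot|$ for the Euclidean norm and $s_+:=\max\{s,0\}$. Let $L,R\ge1$.

1. **Feasibility:** (OCP) has a global minimizer $x^*$ with $\|x^*\|_{\mathcal X}\le R$.
2. **Boundedness:** $|f|,|c|,|b|\le L$.
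3. **L-continuity:** $f,c,b$ have Lipschitz constant $L$ in the arguments other than $t$, and $f,c$ are Borel measurable in $t$.

### Remarks

- These are the three standing assumptions of [1], with names given to the constants. Our method uses the value of $R$.
- The functions $\dot y^*$ and $z^*$ may be unbounded and nowhere continuous.
- Throughout, $C$ denotes constants that depend only on $L,R,n_y,n_z,M$.

## 1.3 Numerical Goal

As in [1], the constraint violation is measured by
$$r(x):=\int_\Omega|c(\dot y,y,z,t)|^2\,dt+\big|b\big(y(t^{(1)}),\dots,y(t^{(M)})\big)\big|^2 .$$
We seek $\hat x\in\mathcal X$ with $\hat z>0$ for which the optimality gap and the feasibility residual
$$g_{\rm opt}:=\big(F(\hat x)-F(x^*)\big)_+,\qquad r_{\rm feas}:=r(\hat x)$$
are small.

For a penalty parameter $\omega$ and a barrier parameter $\tau$, Theorem 3.4 of [1] states that
$$g_{\rm opt}=\mathcal O\big(\tau|\log\tau+\log\omega|+\varepsilon_{\rm app}\big),\qquad r_{\rm feas}=\mathcal O(\omega+\omega\,\varepsilon_{\rm app}).\tag{1}$$
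Here $\varepsilon_{\rm app}$ is, up to a constant, the best-approximation error of the penalty-barrier minimizer, divided by $\omega$ and by the mesh size. Assumptions 1–3 do not make this term small. The theorem also needs $L^\infty$ bounds and exact integrals, and [1] leaves the effect of quadrature open.

Our goal is a rate that includes quadrature and follows from Assumptions 1–3 alone.

## 1.4 Outline

Sections 2 and 3 construct the method. It solves a finite element penalty-barrier problem with $n$ random nodes. With $n$ further nodes it computes multipliers, from which $\hat x$ is recovered by pointwise minimization of a Hamiltonian. As in [1], finite-dimensional problems are assumed to be solved globally. We prove three results.

- **Convergence (Theorem 3.4).** Under Assumptions 1–3, the quadratic penalty of [1] gives $\mathbb E\,g_{\rm opt}+\mathbb E\,r_{\rm feas}\le Cn^{-1/2}$. A penalty with a dead zone gives $\mathbb E\,g_{\rm opt}\le Cn^{-2/3}\omega^{-1/3}$ and $\mathbb E\,r_{\rm feas}\le C\omega$, for each $\omega\in[n^{-4/5},n^{-1/2}]$.
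- **Higher degree (Theorem 3.5).** For elements of any degree, bounds of the form (1) persist under quadrature, with an extra term $Cn^{-1/2}$ in the gap. This needs a comparison function of norm at most $R$, a small $\omega\ge n^{-1/2}$, and at least a multiple of $\log n$ nodes per element.
- **Sharpness (Theorem 4.1).** For every causal method with $n$ nodes and outputs bounded in mean square, the worst-case expected gap $\gamma$ and residual $\rho$ satisfy $\gamma\gtrsim n^{-1/2}$, $\rho\gtrsim n^{-4/5}$ and $\gamma^3\rho\gtrsim n^{-2}$.

Our bounds hold in expectation, and $\hat x$ is in general not a piecewise polynomial. Section 4 explains why both changes are needed.

**Earlier work.** The paper [1] generalizes [2] and was developed further in [3, 4]; see also the thesis [5]. The rates in [3, 4] still rest on an approximability hypothesis. Quadrature is treated there by assuming that its error is small on the whole finite element space [4, eq. (5)]. An example in [4] shows that this can fail for smooth data.

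Several of our tools are borrowed.

- Random nodes are known to give order $1/2$ for initial value problems that are measurable in time [6, 7].
- Defining the control through a discrete multiplier is the idea of variational discretization [8].
- Liu and Pfeiffer [9] recover solutions of mean field optimization problems from sampled ones, assuming Lipschitz dependence on the sampled parameter. Random selection and stochastic dual steps for nonconvex aggregative problems appear in [10, 11].
- Our multiplier iteration is Blackwell approachability [12] by online gradient steps [13], in the manner of [14].
- The stability proof uses chaining with truncation [15] and a logarithmic transform in the spirit of [16]. The lower bound uses Assouad's method [17].

To our knowledge, the rates for (OCP) and the matching lower bounds are new.

# 2 Reformulation

We first replace the integrals by random sums. Then we introduce the Hamiltonian that leads back to continuous time.

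## 2.1 Sampled Penalty-Barrier Form

Let $n\ge3$, $h:=1/n$ and $T_i:=((i-1)h,ih]$. Draw independent nodes $t_i$, uniform in $T_i$, and set
$$Qg:=h\sum_{i=1}^n g(t_i).$$
Let $F_h$ and $r_h$ be $F$ and $r$ with the integral replaced by $Q$. For $\omega>0$, $\vartheta\ge0$ and $\tau\in(0,h]$, define
$$J(x):=F_h(x)+\frac{(r_h(x)-\vartheta)_+}{2\omega}+\tau\,\Gamma(x),\qquad \Gamma(x):=-\sum_{j=1}^{n_z}\int_\Omega\log z_{[j]}\,dt .$$
For $\vartheta=0$ this is the functional of [1] with quadrature.

The symbol $\Xi$ denotes a nonnegative function of the nodes whose $k$-th moment, for every $k$, is bounded in terms of $k,L,R,n_y,n_z,M$. It may change from line to line. Sums and products of such variables are of the same kind.

We use two standard facts. For bounded measurable $g\ge-1$, independence gives
$$\mathbb E\prod_{i=1}^n\big(1+g(t_i)\big)\le\exp\Big(n\int_\Omega g\,dt\Big).\tag{2}$$
For independent centered scalars or $n_y$-vectors $X_i$ with $|X_i|\le2s$ and $\sum_i\mathbb E|X_i|^2\le s^2$, the inequalities of Bernstein and Doob give
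$$\max_j\Big|\sum_{i\le j}X_i\Big|\le s\,\Xi.\tag{3}$$

## 2.2 Hamiltonian Form

Choose a weight $\beta\in[1,n^{2/5}]$ and put $\varepsilon:=\beta^{1/4}\sqrt h$. Then
$$h\le h\sqrt\beta=\varepsilon^2,\qquad \beta\varepsilon\le1.\tag{4}$$
For $a=(v,z)\in A:=\mathbb R^{n_y}\times[0,\infty)^{n_z}$, $u=(y,\lambda,\alpha)\in\mathbb R^{2n_y}\times[0,1]$ and $k\in\{1,2\}$, define
$$
\begin{aligned}
P(a,y,t)&:=\beta|c(v,y,z,t)|^2+\varepsilon|a|^2,\\
G_k(a,u,t)&:=\lambda\cdot v+\alpha f(v,y,z,t)+kP(a,y,t),\\
H_k(u,t)&:=\min_{a\in A}G_k(a,u,t).
\end{aligned}
$$
The minimum exists by coercivity. It is continuous in $u$ and measurable in $t$. The method uses $H_1$, while $H_2$ appears only in the proof.

Let $\mu$ be Lebesgue measure on $\overline\Omega$ plus a unit mass at each $t^{(k)}$. The multipliers are taken from
$$D:=\{\theta=(\eta,\alpha):\ \|\eta\|_{L^2(\mu)}\le1,\ 0\le\alpha\le1\}\subset\mathcal Y:=L^2(\mu)^{n_y}\times\mathbb R .$$
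To $\eta$ belongs the costate $\lambda_\eta(t):=\int_{(t,1]}\eta\,d\mu$. It satisfies $\lambda_\eta(t)\cdot v=\langle\eta,v\mathbf 1_{(t,1]}\rangle_{L^2(\mu)}$.

With $R_1:=2R+\sqrt{n_z}$, consider the set of functions
$$\mathcal U:=\big\{(y,\lambda_\eta,\alpha):\ |y(0)|\le2R,\ \|\dot y\|_{L^2}\le R_1,\ (\eta,\alpha)\in D\big\}.$$
It is bounded by $C$ in the supremum norm. The next lemma measures its size.

**Lemma 2.1** (Partitions). *There are partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal U$, each refining the previous one, such that the classes of $\mathcal P_j$ have diameter at most $2^{-j}\beta^{-1/2}$ in the supremum norm, and $\log|\mathcal P_j|\le C2^j\sqrt\beta$.*

Proof: By the theorem of Birman and Solomyak [18], the unit ball of $H^1(\Omega)$ can be covered by $\exp(C/\delta)$ sets of supremum-norm diameter at most $\delta$, for every $\delta\in(0,1]$.

The function $\lambda_\eta$ is the sum of $\int_t^1\eta\,ds$, which is bounded in $H^1$, and of $M$ steps of bounded height at fixed positions. So $\mathcal U$ has a covering bound of the same form. Apply it with $\delta=2^{-l}\beta^{-1/2}$, make each covering disjoint, and take the common refinement over $l\le j$. □

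# 3 Finite Element Method

We show that every $x$ with $z\ge0$ and $\|x\|_{\mathcal X}\le R$ has a discrete counterpart whose objective and residual are not much larger. We then prove a converse. The two directions together give convergence.

## 3.1 Spaces

Let $\mathcal X_h$ consist of those $x\in\mathcal X$ for which $a:=(\dot y,z)$ has a constant value $a_i=(v_i,z_i)$ on each $T_i$. Put
$$\mathcal B_h:=\{x\in\mathcal X_h:\ |y(0)|\le2R,\ \|a\|_{L^2}\le R_1,\ z>0\}.$$
The discrete problem is
$$\min_{x\in\mathcal B_h}J(x).\tag{NLP}$$
Some bound on $z$ is needed here, since $F_h$ and $r_h$ are bounded while $\Gamma\to-\infty$ as $z\to\infty$.

On $\mathcal B_h$ we have $\Gamma\ge-C$, and $J\to\infty$ when a component of $z$ tends to zero. So a global minimizer $x_h^*$ exists. We choose it as a measurable function of the nodes.

For $x\in\mathcal X$, with a fixed Borel representative of $a$, let $\Pi x\in\mathcal X_h$ have the same initial value $y(0)$ and the values $a_i=a(t_i)$. We write $\mathbf e:=(1,\dots,1)\in\mathbb R^{n_z}$.

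**Lemma 3.1** (Consistency). *Let $x\in\mathcal X$ with $z\ge0$ and $\|x\|_{\mathcal X}\le R$. There is a random $\tilde x\in\mathcal B_h$ with*
$$F_h(\tilde x)\le F(x)+\sqrt h\,\Xi,\qquad \sqrt{r_h(\tilde x)}\le\sqrt{r(x)}+\sqrt h\,\Xi,\qquad \tau\Gamma(\tilde x)\le C\sqrt h .$$
*If $|a|^2\le n/\log n$ on $\Omega$, then $\tilde x=\Pi(y,z+h\mathbf e)$ with probability at least $1-h^2$.*

Proof: For $k\ge0$ let $K_k:=2^{-k}\sqrt n$ and $S_k:=Q\big(|a|^2\mathbf 1_{\{|a|\le K_k\}}\big)$. The summands of $S_k$ lie in $[0,4^{-k}]$. From $e^s\le1+2s$ on $[0,1]$ and (2),
$$\mathbb E\exp(4^kS_k)\le\exp(2\cdot4^kR^2),\qquad \mathbb P(S_k>4R^2)\le\exp(-2\cdot4^k).$$
Let $k_*$ be the first index with $S_{k_*}\le4R^2$. Then $S_0\le\Xi$ and $2^{k_*}\le\Xi$. Define $\tilde x$ by
$$\tilde y(0):=y(0),\qquad \tilde a_i:=a(t_i)\mathbf 1_{\{|a(t_i)|\le K_{k_*}\}}+(0,h\mathbf e).$$
Then $\tilde x\in\mathcal B_h$ and $\tau\Gamma(\tilde x)\le n_zh\log n\le C\sqrt h$.

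Few values $a(t_i)$ are discarded. The number of nodes with $|a(t_i)|>\sqrt n$ has mean at most $R^2$, so it is at most $\Xi$ by (3). The nodes with $K_{k_*}<|a(t_i)|\le\sqrt n$ number at most $4^{k_*}S_0\le\Xi$. Their contribution to $Q|a|$ is at most $S_0/K_{k_*}\le\sqrt h\,\Xi$.

Put $v^\circ:=\dot y\,\mathbf 1_{\{|a|\le\sqrt n\}}$, so that $\|\dot y-v^\circ\|_{L^1}\le R^2\sqrt h$. Inequality (3) applies to $hv^\circ(t_i)-\int_{T_i}v^\circ dt$ with $s=R\sqrt h$. Together these bounds give $|\tilde y-y|\le\sqrt h\,\Xi$ at the mesh points. Both functions vary by at most $C\sqrt h$ on each $T_i$, so
$$\|\tilde y-y\|_{L^\infty}\le\sqrt h\,\Xi .$$

We use Assumption 2 at the discarded nodes, and Assumption 3 at the other nodes and for $b$. This gives
$$|F_h(\tilde x)-F_h(x)|+\big|\sqrt{r_h(\tilde x)}-\sqrt{r_h(x)}\big|\le\sqrt h\,\Xi .$$
By (3), $F_h(x)\le F(x)+\sqrt h\,\Xi$. The summands of $Q|c|^2$ are at most $L^2h$ and have total variance at most $L^2h\,r(x)$. So (3) also gives $r_h(x)\le r(x)+(\sqrt{h\,r(x)}+h)\,\Xi$. The asserted bounds follow.

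Finally, if $|a|^2\le n/\log n$, the summands of $S_0$ lie in $[0,1/\log n]$. The first calculation, with $\log n$ in place of $4^k$, gives $\mathbb P(S_0>4R^2)\le h^2$. Outside this event nothing is discarded. □

## 3.2 Stability

Quadrature cannot be accurate on all of $\mathcal B_h$, because a discrete function can adapt to the data at each single node. The following theorem takes the place of such an estimate. It concerns the minimized Hamiltonian, from which the rough variables $\dot y$ and $z$ have been eliminated.

**Theorem 3.2** (Hamiltonian Inequality). *There is a variable $\Xi_0\ge1$ of type $\Xi$ such that, with*
$$\Delta(x_h):=\beta\,r_h(x_h)+\varepsilon\,\Xi_0,$$
*the following holds simultaneously for all $x_h\in\mathcal B_h$ and $(\eta,\alpha)\in D$:*
$$\int_\Omega H_1\big(y_h(t),\lambda_\eta(t),\alpha,t\big)\,dt\le\langle\eta,y_h-y_h(0)\rangle_{L^2(\mu)}+\alpha F_h(x_h)+C\Delta(x_h).$$

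Proof: Let $u:=(y_h,\lambda_\eta,\alpha)\in\mathcal U$. We abbreviate $H_k(u(t),t)$ by $H_k$.

*Step 1: Envelopes.* For $j\ge0$, let $U_j(t)$ be the supremum of $H_2(u'(t),t)$ over all $u'$ in the class of $\mathcal P_j$ that contains $u$. It is measurable because $\mathcal U$ is separable. Completing the square and testing with $a=0$ give $-C/\varepsilon\le U_j\le C\beta$. Put
$$U_{-1}:=(U_0)_+,\qquad d_j:=U_{j-1}-U_j\ge0\quad(j\ge0).$$
The function $d_j$ depends only on the class of $u$ in $\mathcal P_j$, and $\sum_jd_j\le U_{-1}-H_2$.

Changing $u(t)$ by at most $\delta$ increases $G_2(a,u(t),t)$ by at most
$$\delta(|v|+2L)+2\beta(2L\delta|c|+L^2\delta^2),$$
where $c=c(v,y_h(t),z,t)$. Let $m(a,t):=C(1+|v|+\sqrt\beta\,|c|)$ with $C$ large enough. Then
$$U_j(t)\le G_2(a,u(t),t)+2^{-j}m(a,t)\qquad\forall a\in A,\ j\ge-1.\tag{5}$$
For $j\ge0$ this follows from Lemma 2.1. For $j=-1$ we use in addition that $G_2\ge-m$.

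*Step 2: Truncation at the nodes.* Let $w_i:=G_2(a_i,u(t_i),t_i)$ and $m_i:=m(a_i,t_i)$, with the values $a_i$ of $x_h$. We claim that
$$U_{-1}(t_i)\le w_i+\sum_{j\ge0}\min\{d_j(t_i),2^{1-j}m_i\}.$$
Indeed, (5) gives $U_{-1}(t_i)\le\sum_{0\le l<j}d_l(t_i)+w_i+2^{1-j}m_i$ for every $j\ge0$. Take the first $j$ with $d_j(t_i)>2^{1-j}m_i$. If there is none, let $j\to\infty$.

For $d,s\ge0$ and $\kappa>0$ we have $\min\{d,s\}\le\kappa^{-1}\log(1+\kappa d)+\kappa s^2/2$. We apply this with $\kappa_j:=2^{3j/2}\varepsilon$. Since $h\sum_im_i^2\le C(1+\beta r_h(x_h))$, we obtain
$$QU_{-1}\le h\sum_iw_i+\sum_{j\ge0}\kappa_j^{-1}Q\log(1+\kappa_jd_j)+C\varepsilon\big(1+\beta r_h(x_h)\big).\tag{6}$$

*Step 3: The coarsest envelope.* Let $a'=(v',z')$ minimize $G_2(\cdot,u(t),t)$, and let $P':=P(a',y_h(t),t)$. Then $P'\le H_2-H_1$. By Step 1,
$$0\le U_{-1}\le C(1+|v'|)+C\min\{\beta,P'\}.$$
With $\varepsilon|v'|^2\le P'$ and $\varepsilon\beta\le1$, this gives $\varepsilon U_{-1}^2\le C_1(\varepsilon+P')$ for a constant $C_1$. Setting $\kappa:=\varepsilon/C_1$, we have
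$$\kappa U_{-1}^2\le\varepsilon+H_2-H_1.\tag{7}$$

*Step 4: Concentration.* To each class of $\mathcal P_j$, and to each class of $\mathcal P_0$, attach respectively
$$
\begin{aligned}
Z_j&:=n\Big(Q\log(1+\kappa_jd_j)-\kappa_j\int_\Omega d_j\,dt\Big),\\
Z'&:=n\kappa\Big(\int_\Omega U_{-1}\,dt-QU_{-1}-\frac\kappa2\int_\Omega U_{-1}^2\,dt\Big).
\end{aligned}
$$
For a fixed class, the functions $d_j$ and $U_{-1}$ do not depend on the nodes. So (2) gives $\mathbb Ee^{Z_j}\le1$. With $e^{-s}\le1-s+s^2/2$ for $s\ge0$, it also gives $\mathbb Ee^{Z'}\le1$. Hence
$$W:=\sum_{j\ge0}\frac{2^{-j}}{|\mathcal P_j|}\sum_{\mathcal P_j}e^{Z_j}+\frac1{|\mathcal P_0|}\sum_{\mathcal P_0}e^{Z'}$$
has mean at most $3$, and $\Xi_0:=1+\log(1+W)$ is of type $\Xi$.

By Lemma 2.1, all classes satisfy $Z_j\le C2^j\sqrt\beta\,\Xi_0$ and $Z'\le C\sqrt\beta\,\Xi_0$. Using (4) and (7), we find
$$
\begin{aligned}
\kappa_j^{-1}Q\log(1+\kappa_jd_j)&\le\int_\Omega d_j\,dt+C2^{-j/2}\varepsilon\,\Xi_0,\\
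\int_\Omega U_{-1}\,dt-QU_{-1}&\le\int_\Omega(H_2-H_1)\,dt+C\varepsilon\,\Xi_0.
\end{aligned}
$$

*Step 5: Summation.* Insert both bounds into (6) and use $\sum_jd_j\le U_{-1}-H_2$. The integrals of $U_{-1}$ and $H_2$ cancel, leaving
$$\int_\Omega H_1\,dt\le h\sum_iw_i+C\Delta(x_h).$$
By the definition of $w_i$,
$$h\sum_iw_i\le\Big\langle\eta,\,h\sum_iv_i\mathbf 1_{(t_i,1]}\Big\rangle_{L^2(\mu)}+\alpha F_h(x_h)+2\beta r_h(x_h)+2\varepsilon R_1^2 .$$
The step function differs from $y_h-y_h(0)$ by at most $h\max_i|v_i|\le R_1\sqrt h$ at every point. This completes the proof. □

## 3.3 Recovery

Let $x_h\in\mathcal B_h$ be given. For $\theta=(\eta,\alpha)\in D$ and $t\in\Omega$, let $a(\theta,t)=(v,z)$ be the lexicographically smallest minimizer in the definition of $H_1(y_h(t),\lambda_\eta(t),\alpha,t)$. This choice is measurable and involves $f,c$ only at time $t$. With this $(v,z)$, define
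$$
\begin{aligned}
\Phi(\theta,t)&:=\Big(v\mathbf 1_{(t,1]}-y_h+y_h(0),\ \ f(v,y_h(t),z,t)-F_h(x_h)\Big)\in\mathcal Y,\\
\Psi(\theta,t)&:=P\big(a(\theta,t),y_h(t),t\big).
\end{aligned}
$$
The *recovery* $\hat x$ of $x_h$ is constructed as follows. All draws are independent, and $\sigma:=\varepsilon/(2+2M)$.

1. Draw $t'_1,\dots,t'_n$ uniformly in $\Omega$. Starting from $\theta_1:=0$, compute
$$\theta_{k+1}:=\operatorname{Proj}_D\big(\theta_k+\sigma\,\Phi(\theta_k,t'_k)\big).$$
2. Draw $k_1,\dots,k_n$ uniformly in $\{1,\dots,n\}$. For $t\in T_i$, set $(v(t),z(t)):=a(\theta_{k_i},t)$.
3. Set $\hat y(t):=y_h(0)+\int_0^tv\,ds$ and $\hat z:=z+h\mathbf e$.

The projection rescales $\eta$ and clips $\alpha$. Each costate is piecewise quadratic, so step 1 needs no further quadrature. One value of $(\dot{\hat y},\hat z)$ costs one minimization in $n_y+n_z$ variables.

We write $\mathbb E'$ for the expectation conditional on $t_1,\dots,t_n$. The next theorem bounds the true objective and residual of $\hat x$ through the sampled ones of $x_h$.

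**Theorem 3.3** (Recovery). *Let $x_h\in\mathcal B_h$ be any measurable function of the nodes, and let $\Delta:=\Delta(x_h)$. There is a constant $C_0\ge1$ of type $C$ such that*
$$
\begin{aligned}
\mathbb E'\big(F(\hat x)-F_h(x_h)-C_0\Delta\big)_+&\le C\varepsilon, &\qquad \mathbb E'r(\hat x)&\le C(\Delta/\beta+\Delta^2),\\
\mathbb E'\|\hat y-y_h\|_{L^2(\mu)}^2&\le C\Delta^2, & \mathbb E'\|\hat x\|_{\mathcal X}^2&\le C\Delta/\varepsilon .
\end{aligned}
$$

Proof: Note that $\Delta\ge\varepsilon$. Theorem 3.2 says that
$$\int_\Omega\big(\langle\theta,\Phi(\theta,t)\rangle+\Psi(\theta,t)\big)\,dt\le C\Delta\qquad\forall\theta\in D.\tag{8}$$
We have $\|\Phi\|^2\le2(1+M)|v|^2+C$. Comparing $a(\theta,t)$ with $a=0$ gives $\Psi\le C\beta+C|v|\le C/\varepsilon+\Psi/2$. Therefore
$$\sigma\|\Phi\|^2\le\Psi+C\varepsilon,\qquad 0\le\Psi\le C/\varepsilon.\tag{9}$$

Let $\Phi_k,\Psi_k$ be the values at $(\theta_k,t'_k)$, and let $\bar\Phi,\bar\Psi$ be their averages over $k=1,\dots,n$. The projection is nonexpansive, so for $\theta\in D$,
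$$2\sigma\langle\theta-\theta_k,\Phi_k\rangle\le\|\theta_k-\theta\|^2-\|\theta_{k+1}-\theta\|^2+\sigma^2\|\Phi_k\|^2 .$$
We sum over $k$ and use (9) and $h/\sigma\le C\varepsilon$. This yields
$$\langle\theta,\bar\Phi\rangle+\tfrac12\bar\Psi\le h\sum_k\big(\langle\theta_k,\Phi_k\rangle+\Psi_k\big)+C\varepsilon .$$

For $\varphi=(\varphi_1,\varphi_2)\in\mathcal Y$, put
$$N(\varphi):=\max_{\theta\in D}\langle\theta,\varphi\rangle=\|\varphi_1\|_{L^2(\mu)}+(\varphi_2)_+ .$$
By (8), the mean of $\langle\theta_k,\Phi_k\rangle+\Psi_k$, conditional on the earlier draws, is at most $C\Delta$. Hence
$$N(\bar\Phi)+\tfrac12\bar\Psi\le C\Delta+Y,\tag{10}$$
where $Y$ is the average of the corresponding martingale differences. In particular $\mathbb E'\bar\Psi\le C\Delta$. With (9) and (4), it follows that
$$\Sigma:=h^2\sum_k\mathbb E'\big(\|\Phi_k\|^2+\Psi_k^2\big)\le Ch\Delta/\varepsilon\le C\varepsilon\Delta .$$

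Now define
$$\Phi^\circ:=h\sum_k\int_\Omega\Phi(\theta_k,t)\,dt,\qquad \hat\Phi:=\sum_i\int_{T_i}\Phi(\theta_{k_i},t)\,dt,\qquad \hat\Psi:=\sum_i\int_{T_i}\Psi(\theta_{k_i},t)\,dt .$$
Martingale differences are orthogonal, so $\mathbb E'Y^2\le C\Sigma$ and $\mathbb E'\|\bar\Phi-\Phi^\circ\|^2\le\Sigma$.

Given all $\theta_k$, the summands of $\hat\Phi$ are independent and their means add up to $\Phi^\circ$. By the Cauchy–Schwarz inequality, their variances add up to at most $h^2\sum_k\int_\Omega\|\Phi(\theta_k,t)\|^2dt$. So $\mathbb E'\|\hat\Phi-\Phi^\circ\|^2\le\Sigma$ as well. With $Y':=|Y|+\sqrt2\,\|\hat\Phi-\bar\Phi\|$, we conclude from (10) that
$$N(\hat\Phi)\le C\Delta+Y',\qquad \mathbb E'Y'^2\le C\varepsilon\Delta,\qquad \mathbb E'\hat\Psi=\mathbb E'\bar\Psi\le C\Delta.\tag{11}$$

By construction,
$$\hat\Phi=\Big(\hat y-y_h,\ \int_\Omega f(v,y_h,z,t)\,dt-F_h(x_h)\Big).$$
Thus $\|\hat y-y_h\|_{L^2(\mu)}\le N(\hat\Phi)$. Assumption 3 and the definition of $P$ give
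$$
\begin{aligned}
F(\hat x)-F_h(x_h)&\le L\,N(\hat\Phi)+Ch,\\
r(\hat x)&\le2\hat\Psi/\beta+2r_h(x_h)+CN(\hat\Phi)^2+Ch^2,\\
\|\hat x\|_{\mathcal X}^2&\le C(1+\hat\Psi/\varepsilon).
\end{aligned}
$$
All four assertions follow from (11). For the first one, use $Y'\le\Delta+Y'^2/\Delta$. □

**Remark: Local Solutions** The theorem does not require $x_h$ to be optimal. It applies to any point of $\mathcal B_h$ that a solver returns.

## 3.4 Convergence

We now obtain the main result. It contains no approximation term.

**Theorem 3.4** (Convergence for OCP). *Let Assumptions 1–3 hold, $n\ge3$ and $\tau\in(0,1/n]$. Choose either*

- *(a) $\omega=n^{-1/2}$ and $\vartheta=0$, or*
- *(b) $\omega\in[n^{-4/5},n^{-1/2}]$ and $\vartheta=\omega$.*

*Let $\hat x$ be the recovery, with $\beta:=n^{-2/3}\omega^{-4/3}$, of a global minimizer $x_h^*$ of (NLP). Then $\hat z>0$ and*
$$\mathbb E\,g_{\rm opt}\le Cn^{-2/3}\omega^{-1/3},\qquad \mathbb E\,r_{\rm feas}\le C\omega,\qquad \mathbb E\|\hat x\|_{\mathcal X}^2\le C .$$

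Proof: The range of $\omega$ gives $\beta\in[1,n^{2/5}]$ and
$$\varepsilon=h^{2/3}\omega^{-1/3}=\beta\omega,\qquad \varepsilon^2\le\omega,\qquad (h/\omega)^2\le\varepsilon .$$
Apply Lemma 3.1 to $x^*$. Then $r_h(\tilde x)\le h\,\Xi$.

In case (a), the penalty term of $J(\tilde x)$ is at most $\sqrt h\,\Xi$. In case (b), it is at most $(h/\omega)^2\,\Xi$, because $(s-\omega)_+\le s^2/(4\omega)$. In both cases $J(\tilde x)\le F(x^*)+\varepsilon\,\Xi$.

Since $J(x_h^*)\le J(\tilde x)$ and $\tau\Gamma(x_h^*)\ge-Ch$, we get
$$F_h(x_h^*)+\frac{(r_h(x_h^*)-\vartheta)_+}{2\omega}\le F(x^*)+\varepsilon\,\Xi .$$
This bounds $F_h(x_h^*)$ by $F(x^*)+\varepsilon\,\Xi$. As $|F_h|,|F|\le L$, it also gives $r_h(x_h^*)\le\omega\,\Xi$, and hence $\Delta(x_h^*)\le\varepsilon\,\Xi$.

Theorem 3.3 now yields $\mathbb E\,g_{\rm opt}\le C\varepsilon$, $\mathbb E\,r_{\rm feas}\le C(\varepsilon/\beta+\varepsilon^2)\le C\omega$, and the norm bound. □

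**Remark: Order of Convergence** For $\omega=n^{-1/2}$, gap and residual both have order $1/2$. For $\omega=n^{-4/5}$, the gap has order $2/5$ and the residual has order $4/5$.

For smooth solutions, elements of higher degree reduce the number of unknowns. Let $\mathcal V\subset\mathcal X$ be the space of piecewise polynomials of degree at most $p$ on any mesh whose shortest interval has length $h_{\min}$. We minimize $J$ over $\mathcal B_h\cap\Pi\mathcal V$, so that $y$ is obtained from $\dot y$ by the same quadrature rule. This set is nonempty and has dimension at most $\dim\mathcal V$.

**Theorem 3.5** (Higher Degree). *Let Assumptions 1–3 hold, $n\ge3$ and $n/\log n\ge(p+1)^2R^2/h_{\min}$. Choose $\beta=1$, $\vartheta=n^{-1/2}$, $\tau\in(0,1/n]$ and $n^{-1/2}\le\omega\le1/(2C_0)$. Let $\hat x$ be the recovery of a global minimizer $x_h^*$ of $J$ over $\mathcal B_h\cap\Pi\mathcal V$. For any $x\in\mathcal V$ with $z\ge0$ and $\|x\|_{\mathcal X}\le R$, put*
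$$E:=\Big(F(x)+\frac{r(x)}{2\omega}-F(x^*)\Big)_+ .$$
*Then*
$$\mathbb E\,g_{\rm opt}\le C\big(E+n^{-1/2}\big),\qquad \mathbb E\,r_{\rm feas}\le C(\omega+\omega E).$$

Proof: Expanding $a=(\dot y,z)$ in Legendre polynomials on each element gives $|a|^2\le(p+1)^2R^2/h_{\min}\le n/\log n$. So the function $\tilde x$ of Lemma 3.1 lies in $\mathcal B_h\cap\Pi\mathcal V$ with probability at least $1-h^2$. The same lemma and Young's inequality give
$$r_h(\tilde x)-\vartheta\le r(x)+\sqrt h\,r(x)\,\Xi+h\,\Xi .$$
Moreover, $r(x)\le2\omega(E+2L)$.

Let $V:=F_h(x_h^*)+(r_h(x_h^*)-\vartheta)_+/(2\omega)$. If $\tilde x\in\Pi\mathcal V$, comparison with $\tilde x$ gives $V\le F(x^*)+E+(1+E)\sqrt h\,\Xi$. In any case $V\le C/\omega$. Hence
$$\mathbb E\big(V-F(x^*)\big)_+\le C(E+\sqrt h),\qquad \mathbb E\,r_h(x_h^*)\le C\omega(1+E).$$

Here $\varepsilon=\sqrt h$ and $\Delta=r_h(x_h^*)+\sqrt h\,\Xi_0$. Since $C_0\le1/(2\omega)$, we have $F_h(x_h^*)+C_0\Delta\le V+\sqrt h\,\Xi$. Since $r_h\le2L^2$, we have $\Delta+\Delta^2\le Cr_h(x_h^*)+\sqrt h\,\Xi$. Both claims follow from Theorem 3.3. □

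**Remark: Relation to (1)** The proof of (1) in [1] bounds exactly this quantity $E$, at the finite element solution with exact integrals, by $\mathcal O(\tau|\log\tau+\log\omega|+\varepsilon_{\rm app})$. Here $\tau$ is the barrier parameter used there. If that solution has norm at most $R$, Theorem 3.5 reproduces (1) in expectation, with $n^{-1/2}$ added to the gap. The constant of the added term is independent of $\omega$, $p$ and the mesh.

# 4 Lower Bounds

A *causal method with $n$ nodes* is a measurable procedure of the following kind, defined for all data that satisfy Assumptions 2 and 3.

- It knows $b$ and may use a random seed.
- It inspects the complete functions $f(\cdot,t)$ and $c(\cdot,t)$ at no more than $n$ times, which it may choose adaptively.
- It returns $\hat x\in\mathcal X$ such that each value $\hat y(t)$ depends only on this information and on the data at times up to $t$.

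Computing time is unlimited. The class contains all transcriptions based on $n$ quadrature or collocation nodes, even when they are followed by an exact forward simulation with feedback. The method of Theorem 3.4 is causal with $2n$ nodes.

Let $\mathcal C$ be the class of problems that satisfy Assumptions 1–3 with $n_y=2$, $n_z=1$, $L=3$, $R=4$ and the points $t^{(1)}=0$, $t^{(2)}=1$.

**Theorem 4.1** (Sharpness). *Suppose that a causal method with $n$ nodes satisfies*
$$\mathbb E\,g_{\rm opt}\le\gamma,\qquad \mathbb E\,r_{\rm feas}\le\rho,\qquad \mathbb E\|\hat x\|_{\mathcal X}^2\le B$$
*for all problems in $\mathcal C$, where $B\ge1$. Then, with $\kappa>0$ depending only on $B$,*
$$\gamma\ge\kappa n^{-1/2},\qquad \rho\ge\kappa n^{-4/5},\qquad \gamma^3\rho\ge\kappa n^{-2}.$$

Proof: *Step 1: Random data.* Fix $K\in\{1,\dots,n\}$ and put
$$\delta:=1/K,\qquad \nu:=\tfrac14\sqrt{K/n},\qquad q_k:=(k-\tfrac12)\delta,\qquad I_k:=(q_k,k\delta].$$
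Divide each of $I_1,\dots,I_K$ into $m$ left-open cells of length $\ell:=\delta/(2m)$. We will let $m\to\infty$ with everything else fixed, and $o(1)$ refers to this limit.

Draw independent uniform signs $\chi_1,\dots,\chi_K$. Given these, assign independent signs to the cells, with mean $\chi_k\nu$ in $I_k$. Let $s(t)$ be the sign of the cell containing $t$, and let $s:=0$ outside the $I_k$.

Let $\mathcal E$ be the event that, in every $I_k$, the fraction of cells with sign $\chi_k$ is at least $(1+\nu)/2-m^{-1/3}$. Then $\mathbb P(\mathcal E)=1-o(1)$. For large $m$, the majority sign in $I_k$ is $\chi_k$ on $\mathcal E$. Define
$$\mathcal G(y):=\big|\{t:\ s(t)y_1(t)>\delta/2\}\big|,\qquad \mathcal G_0:=\tfrac14(1+\nu)-\tfrac12m^{-1/3}.$$

*Step 2: Three problems.* Write $[w]:=\max\{-1,\min\{w,1\}\}$ and
$$c_1:=s(t)[\dot y_1],\qquad c_2:=[z]\cdot\big[(\delta-s(t)y_1)_+\big],\qquad c_3:=\big[\dot y_2-[z]^2\big].$$
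Consider the following problems, where (P1) is used only with $K=1$.

| Problem | $f$ | $c$ | $b$ |
|---|---|---|---|
| (P1) | $-[(2s(t)y_1-1)_+]$ | $c_1$ | $0$ |
| (P2) | $-[z]^2$ | $(c_1,c_2)$ | $0$ |
| (P3) | $0$ | $(c_1,c_2,c_3)$ | $[(\mathcal G_0-y_2(1)+y_2(0))_+]$ |

Let $y_1^*=\chi_k\delta$ on $I_k$, constant before $I_1$ and affine between the $I_k$. Let $z^*$ be the indicator of $\{sy_1^*=\delta\}$, and $y_2^*(t):=\int_0^tz^*$. Then $|\dot y_1^*|\le4$ and $\|x^*\|_{\mathcal X}\le4$.

The constraint $c_1=0$ forces $y_1$ to be constant on each $I_k$. The constraint $c_2=0$ forces $z=0$ where $sy_1<\delta$. So, on $\mathcal E$ and for large $m$, the function $x^*$ is a global minimizer of all three problems, and they belong to $\mathcal C$. In (P1) and (P2) we have $F(x^*)\le-\mathcal G_0$.

In Steps 3 and 4, $\hat x$ is the output for any one of these problems. Probabilities refer to both the data and the seed.

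*Step 3: The method often starts on the wrong side.* Let $N_k$ be the number of inspected cells in $I_k$. The value $\hat y_1(q_k)$ is determined by the seed, the signs outside $I_k$, and the inspected signs in $I_k$. Let $\mathbb P_\pm$ be the laws of this information given $\chi_k=\pm1$.

By the chain rule for the Kullback–Leibler divergence,
$$\mathrm{KL}(\mathbb P_\pm\|\mathbb P_\mp)=\nu\log\frac{1+\nu}{1-\nu}\cdot\mathbb E_\pm N_k\le3\nu^2\,\mathbb E_\pm N_k .$$
By Pinsker's inequality, their total variation distance satisfies $\mathrm{TV}_k^2\le\frac32\nu^2\,\mathbb EN_k$. Since $\sum_kN_k\le n$, the average of $\mathrm{TV}_k$ is at most $\sqrt{3/32}<1/2$. Thus
$$\frac1K\sum_k\mathbb P\big(\chi_k\hat y_1(q_k)\le0\big)\ge\frac1K\sum_k\frac{1-\mathrm{TV}_k}2\ge\frac14 .$$

Let $e_k:=\int_{I_k}|\dot{\hat y}_1|^2dt$. Then $\mathbb E\big(\mathbf 1_{\mathcal E}\sum_ke_k\big)\le B$, so the average of $\mathbb P(e_k>8B\delta)$ is at most $1/8+o(1)$. If $\chi_k\hat y_1(q_k)\le0$ and $e_k\le8B\delta$, the Cauchy–Schwarz inequality gives $\chi_k\hat y_1\le\delta/4$ on $[q_k,q_k+\delta/(128B)]$.

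Call a cell of $I_k$ *lost* if $\chi_k\hat y_1\le\delta/4$ at its left endpoint. We have shown that the lost cells have expected total length at least $\kappa_1-o(1)$, where $\kappa_1:=1/(1024B)$.

*Step 4: Lost cells reduce $\mathcal G$.* Fix a cell, with left endpoint $q$ and sign $s$. Condition on the seed, on all $\chi_k$, and on all other cell signs. This determines whether the cell is inspected. If it is not, $\hat y_1(q)$ is determined too. The conditional probability of $s\,\hat y_1(q)>\delta/4$ is then at most $(1+\nu)/2$, and at most $(1-\nu)/2$ for a lost cell.

The inspected cells have total length at most $n\ell=o(1)$. A cell with $s\,\hat y_1(q)\le\delta/4$ contributes to $\mathcal G(\hat y)$ only if $\hat y_1$ varies by more than $\delta/4$ on it. There are at most $16\ell\delta^{-2}\sum_ke_k$ such cells, so their expected total length on $\mathcal E$ is $o(1)$.

All cells together have length $1/2$. Summing over them gives
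$$\mathbb E\big(\mathbf 1_{\mathcal E}\,\mathcal G(\hat y)\big)\le\tfrac14(1+\nu)-\kappa_1\nu+o(1),$$
and therefore
$$\mathbb E\big(\mathbf 1_{\mathcal E}(\mathcal G_0-\mathcal G(\hat y))\big)\ge\kappa_1\nu-o(1).\tag{12}$$

*Step 5: The three inequalities.* In (P1) we have $F(\hat x)\ge-\mathcal G(\hat y)$. So (12) gives $\gamma\ge\kappa_1/(4\sqrt n)$, which is the first inequality.

In (P2) and (P3) we have $|c_2|\ge|[z]|\,\delta/2$ wherever $sy_1\le\delta/2$. Hence
$$\int_\Omega[\hat z]^2dt\le\mathcal G(\hat y)+4K^2r(\hat x).\tag{13}$$

In (P3), let $w:=\dot{\hat y}_2-[\hat z]^2$, so that $|w|\le|c_3|(1+|w|)$. Since $\mathcal G_0\le1$,
$$\mathcal G_0-\int_\Omega[\hat z]^2dt\le|b|+\int_\Omega|w|\,dt\le\sqrt{r(\hat x)}\,\big(3+\|\hat x\|_{\mathcal X}\big).$$
With (12) and (13), this gives $\kappa_1\nu\le4K^2\rho+(3+\sqrt B)\sqrt\rho$. The choice $K=\lceil n^{1/5}\rceil$ yields the second inequality.

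In (P2), the bounds (12) and (13) give
$$\gamma\ge\tfrac14\kappa_1\sqrt{K/n}-4K^2\rho\qquad\forall K\in\{1,\dots,n\}.$$
The right side is at least $\frac18\kappa_1\sqrt{K/n}$ when $K\le K_*:=\big(\kappa_1/(32\rho\sqrt n)\big)^{2/3}$. The third inequality follows in each of three cases.

- If $1\le K_*\le n$, take $K=\lfloor K_*\rfloor\ge K_*/2$ and cube the bound.
- If $K_*<1$, then $\rho>\kappa_1/(32\sqrt n)$. Combine this with the first inequality.
- If $K_*>n$, then $K=n$ gives $\gamma\ge\kappa_1/8$. Combine this with the second inequality. □

Conversely, every pair $(\gamma,\rho)$ that satisfies the three inequalities is attained, up to constants, in Theorem 3.4(b). One takes for $\omega$ the point of $[n^{-4/5},n^{-1/2}]$ nearest to $\rho$.

**Remark: Randomness Is Needed** Consider a deterministic causal method with $\|\hat x\|_{\mathcal X}^2\le B$ on $\mathcal C$. Record the times that it inspects for (P1) when $s=1$ on $I_1$. For $\chi=\pm1$, set $s=\chi$ on $I_1$, but keep $s=1$ at the recorded times in $I_1$.

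Both problems lie in $\mathcal C$ and give the same value $\hat y_1(1/2)$. For one of them $\chi\hat y_1(1/2)\le0$, so $\chi\hat y_1\le1/2$ on a part of $I_1$ of length $1/(4B)$. Then $g_{\rm opt}\ge1/(4B)$, however large $n$ is.

**Remark: Finite Element Outputs Do Not Suffice** Take $f=0$, $b=0$ and $c=[z-g(t)]$, where $g$ alternates between $0$ and $1$ on $m$ equal cells. If $z-1/2$ changes sign at most $S$ times, then
$$r(x)\ge\frac14\Big(\frac12-\frac{S+1}m\Big).$$
So piecewise polynomials of bounded degree with a bounded number of pieces have worst-case residual at least $1/8$ on $\mathcal C$, even with exact integration.

# 5 Conclusions

With random nodes and pointwise recovery, penalty-barrier transcription converges at a uniform rate under Assumptions 1–3. Approximability, $L^\infty$ bounds on the solution and exact integration are no longer required. The trade-off between gap and residual is the best possible, up to constants, for causal methods with outputs bounded in mean square.

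**Outlook** We have counted nodes, and not the work of global minimization. The sharp rates for data with some smoothness in time are not determined here.
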